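# Slow Cooling in Digital Diffusion Networks: Which Minimum Is Selected, and Which Noise Laws Anneal at a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digital diffusion network is an Euler scheme for Wong's annealing diffusion, driven in practice by coin tosses. We study its limit when the step size is held fixed and the cooling is carried to the end. For coin tosses and the arctangent sigmoid, we give an explicit rule for the limit of a single node with two wells, valid with probability tending to one as the step size vanishes. Very slow logarithmic cooling selects the steeper well rather than the deeper one. We also exhibit a quadratic energy on $[0,1]^3$ on which, for small steps, every logarithmic schedule at or above the critical depth fails with high probability. On $\mathbb R^r$, with nondegenerate mobility and smooth confining energies having finitely many critical points and one global minimizer, we characterize the noise laws of mean zero and variance one for which fixed-step annealing always succeeds above the critical depth.

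**Key words:** Global optimization, Diffusion network, Simulated annealing, Constant step size, Large deviations

## 1. Introduction

This paper asks where a digital diffusion network ends up if its step size is fixed and it is left to cool. To minimize an energy $\mathcal E$, Wong (1991) proposed the analog machine

$$dv_\alpha=-f(v_\alpha)\,\partial_\alpha\mathcal E(v)\,dt+Tf'(v_\alpha)\,dt+\sqrt{2Tf(v_\alpha)}\,dw_\alpha,\qquad \alpha=1,\dots,r,\tag{1.1}$$

in which the mobility $f$ comes from a sigmoid and the temperature $T$ decreases slowly. Cai et al. (1995) discretized it for image segmentation. Yin et al. (2000) proved weak convergence of the discrete network to (1.1), and Yin and Kelly (2002) studied its rate of convergence. The latter paper asks only that the injected noise have mean zero and variance one, and its experiments use Bernoulli variables.

In that theory the step size $\varepsilon$ tends to zero first, so the law of the noise disappears. A computer takes the limits in the other order. Its temperature eventually becomes comparable to $\varepsilon$, which under logarithmic cooling takes $e^{O(1/\varepsilon)}$ steps. This is also the time scale of transitions between wells at that temperature. Hence the law of the noise can decide the outcome, however small $\varepsilon$ is. We prove three results, writing $T(t)=c/\ln(t+A_0)$ for the logarithmic schedule and $c^*$ for the critical depth.

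1. For one node with coin-toss noise, the arctangent sigmoid and minima at $0$ and $1$, two explicit integrals determine the selected minimum as $\varepsilon\to0$, except in case of a tie (Theorem 3.2). If the deeper well is the less steep one, the network succeeds for $c$ just above $c^*$ and fails for all large $c$.

2. For the same noise and sigmoid, there is a three-node quadratic energy on which the network fails for every $c\ge c^*$, with probability tending to one as $\varepsilon\to0$. Every schedule decreasing to zero with $\limsup T(t)\ln t\ge c^*$ fails in the same way along a sequence of step sizes (Theorem 3.4).

3. On $\mathbb R^r$, under (A1)–(A3) below, a condition on the tails of the noise is necessary and sufficient for convergence to the global minimizer for all energies, all $c>c^*$ and all small fixed $\varepsilon$ (Theorem 4.1). Both bounded laws and heavy-tailed laws violate it.

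The classical theory of annealing is due to Chiang et al. (1987), Hajek (1988) and Holley et al. (1989), among others; the last two identify the threshold $c^*$. For Euler schemes, the convergence theorems of Gelfand and Mitter (1991), Tang and Zhou (2021) and Bras and Pagès (2021) use Gaussian noise and vanishing steps. Kushner (1987) applied large deviations to schemes in which step and temperature vanish together, and Pavlyukevich (2007) studied annealing with Lévy noise.

The closest work concerns constant-step stochastic gradient descent without cooling. Building on Freidlin and Wentzell (1984) and Kifer (1990), Azizian et al. (2024) showed that its long-run law is governed by a quasi-potential that depends on the noise and need not favor the global minimizer. Shirokoff and Zaleski (2024) showed that bounded noise creates absorbing sets that may miss the global minimizer. The dependence of barriers on the noise law is therefore known. Our subject is which of the successive quasi-potentials decides an annealing run, and exactly which laws are harmless. To our knowledge these questions have not been answered. We borrow the action functional and the neighborhoods of critical points from Freidlin and Wentzell, and the exponential martingale bounds from ruin theory.

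Section 2 sets up the algorithm. Section 3 treats coin tosses on the hypercube, and Section 4 classifies the noise laws. Section 5 gives examples and Section 6 concludes. The symbols $K$ and $\kappa$ stand for large and small positive constants whose values may change.

## 2. Recursive algorithm

Let $F(v)=\operatorname{diag}(f(v_\alpha))$, $\Phi=F^{1/2}$ and $D(v)=(f'(v_\alpha))_{\alpha\le r}$. From a deterministic $v_0$, the network is

$$v_{k+1}=v_k-\varepsilon F(v_k)\nabla\mathcal E(v_k)+\varepsilon T_kD(v_k)+\sigma_k\Phi(v_k)W_k,\tag{2.1}$$

where $T_k=T(\varepsilon k)$ and $\sigma_k=\sqrt{2\varepsilon T_k}$. The components $W_{\alpha,k}$ are independent copies of a variable $W$. Unless stated otherwise,

$$T(t)=c/\ln(t+A_0),\qquad A_0>1.\tag{2.2}$$

For $c=1$ this is the algorithm of Yin and Kelly (2002) without restarts, as in their fixed-step experiments. The nondecreasing quantity

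$$h_k=\sqrt{2\varepsilon/T_k}=2\varepsilon/\sigma_k$$

measures the distance from the diffusion regime. We write $E_k$ and $P_k$ for conditioning on $\mathcal F_k=\sigma(W_j,\ j<k)$.

Let $H(x,y)$ be the infimum of $\max\mathcal E$ over continuous paths from $x$ to $y$. If $v^*$ is the unique global minimizer, the *critical depth* is

$$c^*=\sup_x\,[H(x,v^*)-\mathcal E(x)].$$

LEMMA 2.1. *Let $I$ be a block of $N$ consecutive indices, $\tau\ge\min I$ a stopping time, and $G_k\in\mathcal F_k$. Then*

$$P(\tau\notin I)\le\frac1N\sum_{k\in I}P(G_k,\ \tau>k)+\max_{k\in I}P(G_k^c).$$

*If $0\le Z_k\le M$ is adapted and $E_kZ_{k+1}\ge Z_k+\eta1_{G_k}$ on $\{\tau>k\}$ for $k\in I$, then the sum is at most $M/\eta$.*

*Proof.* Average the inequalities $P(\tau\notin I)\le P(G_k,\tau>k)+P(G_k^c)$ over $k\in I$. For the second claim, sum the expected increments of $Z_{k\wedge\tau}$. □

## 3. Coin-toss noise on the hypercube

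Throughout this section $W=\pm1$ with equal probabilities, $\mathcal E\in C^2([0,1]^r)$, $v_0\in(0,1)^r$, and

$$f(v)=\pi^{-1}\sin^2\pi v.$$

This is the mobility of the arctangent sigmoid in Remark 4.2 of Yin and Kelly (2002).

### 3.1. PRELIMINARY ESTIMATES

Put $y(v)=\pi^{-1/2}\ln\tan(\pi v/2)$, so that $y'=f^{-1/2}$. Let $Y_{\alpha,k}=y(v_{\alpha,k})$ and

$$b_\alpha=\sqrt{f(v_\alpha)}\,\partial_\alpha\mathcal E(v).$$

As a function of $y\in\mathbb R^r$, $b$ is Lipschitz and $|b_\alpha|\le Ke^{-\sqrt\pi|y_\alpha|}$. Define

$$\chi(p)=\frac{2\ln\cosh p}{p}=2\int_0^1\tanh(sp)\,ds,\qquad \Gamma(h,u,b)=u\left[\frac{\chi(hu)}h-b\right].$$

The function $\chi$ is odd, has range $(-2,2)$, and satisfies $\chi'>0$. The ratio $\chi(p)/p$ decreases strictly from $1$ as $|p|$ grows. In particular, $\Gamma$ is nonincreasing in $h$. Set $L=\varepsilon^{-1/8}$.

LEMMA 3.1. *Let $T(\cdot)$ be positive and nonincreasing, and fix $h'>0$. For small $\varepsilon$ the iterates stay in $(0,1)^r$, and the following hold.*

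*(a) Uniformly over $k$ with $h_k\ge h'$,*
$$Y_{k+1}=Y_k-\varepsilon b(Y_k)+(2\varepsilon/h_k)W_k+O(\varepsilon^2).$$

*(b) Let $U$ have a bounded Lipschitz gradient $u$, let $h,h_k\ge h'$, and put $\theta=2\varepsilon/h^2$. Then $\ln E_k\exp\{[U(Y_{k+1})-U(Y_k)]/\theta\}$ is*
$$\ge\frac{h^2}2\Big[\sum_\alpha\Gamma(h,u_\alpha,b_\alpha)-K\varepsilon\Big]\ \text{ if }h_k\le h,\qquad \le\frac{h^2}2\Big[\sum_\alpha\Gamma(h,u_\alpha,b_\alpha)+K\varepsilon\Big]\ \text{ if }h_k\ge h.$$
*Here $u$ and $b$ are evaluated at $Y_k$, and $K$ does not depend on $h$ or $k$.*

*(c) For fixed $h$, $P(\min_\alpha Y_{\alpha,k}<-L/2)\to0$ as $\varepsilon\to0$, uniformly over $k$ with $h_k\le h$.*

*Proof.* We have $|f'|\le K\sqrt f$, and $\sqrt{f(v)}$ is comparable to $\min(v,1-v)$. A step of coordinate $\alpha$ is at most $K(\varepsilon+\sigma_k)\sqrt{f(v_{\alpha,k})}$, so the open cube is invariant. If $h_k\ge h'$, then $T_k,\sigma_k\le K\varepsilon$, and Taylor's formula with $|y''|\le K/f$ gives (a).

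By (a), the logarithm in (b) equals
$$\sum_\alpha\big[\ln\cosh(h^2u_\alpha/h_k)-h^2b_\alpha u_\alpha/2\big]+O(h^2\varepsilon),$$
which gives both bounds.

For (c), fix a coordinate and write $v_{k+1}=v_k(1+\zeta)$. Since $f(v)/v^2=\pi+O(v)$ and $f'(v)/v=2\pi+O(v)$,
$$E_k\zeta=2\pi\varepsilon T_k+O(\varepsilon v_k),\qquad E_k\zeta^2=2\pi\varepsilon T_k+O(\varepsilon v_k+\varepsilon^2T_k^2).$$
Also $|\zeta|^3\le K(\varepsilon v_k+(\varepsilon T_k)^{3/2})$. Expanding $(1+\zeta)^{-1/2}$ gives
$$E_kv_{k+1}^{-1/2}\le(1-\pi\varepsilon T_k/8)\,v_k^{-1/2}+K\varepsilon.$$
As $T_k$ is nonincreasing, induction yields $Ev_k^{-1/2}\le v_0^{-1/2}+K/T_k$. This is $O(1/\varepsilon)$ when $h_k\le h$. Now use $v\le e^{\sqrt\pi y(v)}$ and Markov's inequality. □

### 3.2. THE SELECTION RULE FOR ONE NODE

Let $r=1$, with $\mathcal E'>0$ on $(0,z)$ and $\mathcal E'<0$ on $(z,1)$. The two minima are the labels $0$ and $1$. Call the interval between $i$ and $z$ the *wall* of $i$. Its *depth* is $d_i=\mathcal E(z)-\mathcal E(i)$, and its *steepness* $s_i$ is the maximum of $|b|$ on it.

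Let $\rho(x)=\chi^{-1}(x)/x$ for $0<|x|<2$, with $\rho(0)=1$ and $\rho(x)=\infty$ for $|x|\ge2$. Define

$$B_i(h)=\int_{\text{wall of }i}|\mathcal E'(v)|\,\rho\big(h\sqrt{f(v)}\,\mathcal E'(v)\big)\,dv,\qquad \hat h_i(c)=\inf\{h\ge0:\ B_i(h)\ge c\}.$$

Then $B_i(0)=d_i$. The function $B_i$ is finite, continuous and strictly increasing on $[0,2/s_i)$, and infinite for $h>2/s_i$. One may think of well $i$ as closing when $h_k$ passes $\hat h_i(c)$. The well that closes first is selected.

THEOREM 3.2. *If $\{i,j\}=\{0,1\}$ and $\hat h_j(c)<\hat h_i(c)$, then*
$$\lim_{\varepsilon\to0}P\big(\lim_{k\to\infty}v_k=j\big)=1.$$

*Proof.* By the symmetry $v\mapsto1-v$, take $j=1$. Choose $\hat h_1(c)<h'<h<\hat h_0(c)$. Then
$$B_0(h)<c<B_1(h'),\qquad hs_0<2.$$
Let $\theta=2\varepsilon/h^2$ and $I=\{k:h'\le h_k\le h\}$. By (2.2), $|I|\ge e^{c/\theta}$ for small $\varepsilon$.

Since $B_1(h')>c$, there are a compact interval $[y',y'']\subset(y(z),\infty)$ and a smooth function $\tilde u$ with
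$$0<\tilde u<|b|\,\rho(h'b)\ \text{ on }[y',y''],\qquad\int_{y'}^{y''}\tilde u\,dy>c.$$
Consequently $\Gamma(h',-\tilde u,b)\le-\kappa$ on $[y',y'']$. Let $\tau$ be the first $k\ge\min I$ with $Y_k\ge y''$.

*Step 1: $P(\tau\in I)\to1$.* Put
$$u(y)=h^{-1}\chi^{-1}(hb^+(y))+\frac{\eta}{1+y^2},\qquad U(y)=\int_{-L}^yu,$$
where $\eta>0$ is so small that $\int_{\mathbb R}u=B_0(h)+\pi\eta<c$. The function $u$ is bounded and Lipschitz. Since $\chi'$ is bounded below on compact sets, $\Gamma(h,u,b)\ge\kappa(1+y^2)^{-2}$.

Let $Z_k=\exp(U(Y_k)^+/\theta)$ and $k\in I$. If $-L\le Y_k<y''$, then $\Gamma\ge\kappa\varepsilon^{1/2}$, so Lemma 3.1(b) gives $E_kZ_{k+1}\ge Z_k+\varepsilon$. If $Y_k<-L$, then $Z_{k+1}\ge1=Z_k$. Lemma 2.1 with $G_k=\{Y_k\ge-L\}$ and Lemma 3.1(c) yield
$$P(\tau\notin I)\le\varepsilon^{-1}\exp\{-(c-B_0(h)-\pi\eta)/\theta\}+o(1)\to0.$$

*Step 2: the chain does not return.* Suppose it reaches $(-\infty,y']$ after $\tau$. Then for some $l>\min I$ we have $Y_l\in[y''-K\varepsilon,y'')$, and the chain next leaves $(y',y'')$ on the left.

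Let $\tilde U$ have bounded Lipschitz derivative equal to $-\tilde u$ on $[y',y'']$. Apply Lemma 3.1(b) with $h_l$ in place of $h$, so that $\theta=T_l$. Since $\Gamma(h_l,-\tilde u,b)\le-\kappa$, the process $\exp(\tilde U(Y_k)/T_l)$, $k\ge l$, is a supermartingale until it leaves the interval. The event associated with $l$ therefore has probability at most
$$\exp\Big\{-\Big(\int_{y'}^{y''}\tilde u-K\varepsilon\Big)\Big/T_l\Big\}\le(\varepsilon l+A_0)^{-q}$$
for a fixed $q>1$. The sum over $l>\min I$ tends to zero, because $\varepsilon\min I+A_0\ge\exp(ch'^2/2\varepsilon)$.

*Step 3: convergence.* For fixed $\varepsilon$, the noise is bounded, so $v_{k+1}=v_k-\varepsilon f(v_k)\mathcal E'(v_k)+o(1)$. The drift is positive on $(z,1)$. Hence $v_k\to1$ whenever $Y_k>y'$ for all large $k$. □

COROLLARY 3.3. *Suppose $d_0>d_1$ and $s_0<s_1$, so that $v^*=0$ and $c^*=d_1$. As $\varepsilon\to0$, the probability that $v_k\to v^*$ tends to one if $d_1<c\le d_0$. It tends to zero for every sufficiently large $c$.*

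*Proof.* In the first range, $\hat h_0(c)=0<\hat h_1(c)$. As $c\to\infty$, $\hat h_i(c)\to2/s_i$. □

### 3.3. A QUADRATIC NETWORK THAT DEFEATS EVERY SLOW SCHEDULE

The energies used for segmentation are quadratic. With several nodes, even a quadratic energy may leave no window of good cooling constants. For $\lambda>0$ let

$$\mathcal E(v)=v_1(1-v_1)+\tfrac1{40}v_1+\tfrac1{10}v_2(2-v_1)+\lambda v_3\big(\tfrac32-v_3\big).\tag{3.1}$$

Its unique global minimizer on $[0,1]^3$ is the origin. Every path from $(0,0,1)$ to the origin meets $\{v_3=3/4\}$, so $c^*\ge\lambda/16$.

THEOREM 3.4. *There is a constant $c_0$, independent of $\lambda$ and $v_0$, with the following properties.*

*(a) Under (2.2) with $c>c_0$, we have $P(v_{1,k}\to1)\to1$ as $\varepsilon\to0$.*

*(b) If $T(\cdot)$ is positive, nonincreasing, tends to zero and satisfies $\limsup_{t\to\infty}T(t)\ln t>c_0$, then the same holds along a sequence $\varepsilon_n\to0$.*

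*In particular, for $\lambda>16c_0$, part (a) covers every $c\ge c^*$, and part (b) covers every such schedule with $\limsup T(t)\ln t\ge c^*$.*

*Proof.* The first two nodes evolve independently of the third, with
$$\sqrt\pi\,b_1=\sin(\pi v_1)\big(1-2v_1+\tfrac1{40}-\tfrac1{10}v_2\big),\qquad0\le\sqrt\pi\,b_2\le\tfrac15.$$
The function $S(t)=\max_{0\le v\le1}\sin(\pi v)(1+t-2v)$ is strictly increasing for $t>-1$. Taking $v=1/4$ shows that $S(-3/40)>1/5$. Choose $h'<h$ with
$$S(-3/40)<2\sqrt\pi/h<2\sqrt\pi/h'<S(-1/40),$$
and put $\theta=2\varepsilon/h^2$. Let $I^+=\{k:h'\le h_k\le h\}$.

*Step 1: a trap.* We have $-\sqrt\pi\,b_1\ge\sin(\pi v_1)(2v_1-1-\frac1{40})$, and the maximum of the right side is $S(-1/40)$. So there is an interval $[y',y'']$ of values of $y_1$ on which $-b_1\ge2/h'+\kappa$, whatever $y_2$ is. By Lemma 3.1(a), once $h_k\ge h'$, the coordinate $Y_1$ increases on this interval for either outcome of the coin.

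Let $\tau$ be the first $k\ge\min I^+$ with $Y_{1,k}\ge y''$. After $\tau$, $Y_1$ stays above $y'$. In that region $\partial_1\mathcal E\le-\kappa$, so $v_{1,k}\to1$ as in Step 3 of Theorem 3.2.

*Step 2: entering the trap.* We have $b_2\le2/h-\kappa$ everywhere. At $v_2=1$ we have $\sqrt\pi\,b_1\le S(-3/40)$. So for large $M$, $b_1\le2/h-\kappa$ whenever $y_2\ge M$ or $y_1\le-M$.

Suppose that $Y_1,Y_2\ge-M$ and that both coins show $+1$ repeatedly at times in $I^+$. Then $Y_2$ rises by at least $\kappa\varepsilon$ per step, and $Y_1$ stays above $-M-1$. Once $Y_2\ge M$, $Y_1$ also rises by at least $\kappa\varepsilon$ per step. Thus $Y_1$ reaches $y''$ within $N_0\le K/\varepsilon$ steps.

Let $I$ be $I^+$ without its last $N_0$ elements. Then
$$\sum_{k\in I}P(\min(Y_{1,k},Y_{2,k})\ge-M,\ \tau>k)\le4^{N_0}\sum_kP(k<\tau\le k+N_0)\le N_04^{N_0}.\tag{3.2}$$

*Step 3: returning from the faces.* Let
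$$R(y)=-\pi^{-1/2}\ln\big(e^{-\sqrt\pi y_1}+e^{-\sqrt\pi y_2}\big),\qquad U=\arctan R+\arctan L.$$
Then $\min(y_1,y_2)-1\le R\le\min(y_1,y_2)$. The gradient of $U$ is $u_\alpha=\omega_\alpha/(1+R^2)$, where $\omega_\alpha=e^{\sqrt\pi(R-y_\alpha)}$ and $\omega_1+\omega_2=1$. Since $|b_\alpha|\omega_\alpha\le Ke^{\sqrt\pi R}$,
$$\sum_{\alpha\le2}\Gamma(h,u_\alpha,b_\alpha)\ge\frac{2\kappa}{(1+R^2)^2}-\frac{Ke^{\sqrt\pi R}}{1+R^2}\ge\frac\kappa{(1+R^2)^2}\qquad(R\le-M),$$
provided that $M$ was chosen large enough.

Put $R_k=R(Y_k)$ and $Z_k=\exp(U(Y_k)^+/\theta)\le e^{\pi/\theta}$. As before, for $k\in I$,
$$E_kZ_{k+1}\ge Z_k+\varepsilon1_{\{-L\le R_k<-M\}}-e^{\pi/\theta}1_{\{R_k\ge-M\}}.$$
Summing up to $\tau$ and using (3.2), we obtain an absolute constant $c_1$ such that, for small $\varepsilon$,
$$\sum_{k\in I}P(R_k\ge-L,\ \tau>k)\le e^{c_1/\theta}.$$
By Lemmas 2.1 and 3.1(c), $P(\tau\in I)\to1$ provided that
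$$|I^+|\ge e^{(c_1+1)/\theta}.\tag{3.3}$$

*Step 4: the schedules.* Let $\vartheta=(h/h')^2$ and $c_0=\vartheta(c_1+1)$. Under (2.2), condition (3.3) holds for $c>c_0$ and small $\varepsilon$. This proves (a).

For (b), consider the bounded intervals $J_n=\{t:\vartheta^{-n-1}\le T(t)<\vartheta^{-n}\}$. Suppose their lengths were at most $\exp((c_1+1)\vartheta^{n+1})$ for all large $n$. Then $t\in J_n$ would imply
$$t\le K+n\exp((c_1+1)\vartheta^{n+1}),$$
and hence $\limsup T(t)\ln t\le c_0$. So the opposite inequality holds for infinitely many $n$. For these $n$, take $\varepsilon_n=h^2\vartheta^{-n-1}/2$. Then $\theta=\vartheta^{-n-1}$, every $k$ with $\varepsilon_nk\in J_n$ lies in $I^+$, and (3.3) holds. □

## 4. Noise laws that anneal

### 4.1. THE CRITERION

Unbounded noise leaves the hypercube, so we now work on $\mathbb R^r$ with the schedule (2.2). We assume the following.

**(A1)** $f\in C^1(\mathbb R)$, $f'$ is bounded, and $0<\inf f\le\sup f<\infty$.

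**(A2)** $\mathcal E\in C^2(\mathbb R^r)$ has a bounded Hessian and finitely many critical points. It tends to infinity at infinity and satisfies $\mathcal E\le K(1+|\nabla\mathcal E|^2)$. Its minimum value is $0$, attained only at $v^*$.

**(A3)** $EW=0$ and $EW^2=1$.

For $t>0$ define
$$Q_\pm(t)=-\ln P(\pm W\ge t),\qquad\ell_\pm(t)=\frac{t^2}{2Q_\pm(t)}\in[0,\infty),$$
and put $Q=\min(Q_+,Q_-)$ and $\ell=\max(\ell_+,\ell_-)$. For a centered normal law, $\ell_\pm(t)$ tends to the variance. Consider two conditions.

**(G1)** For every $x>0$ and both signs, $\displaystyle\lim_{t\to\infty}\frac{1+\ell_\pm(xt)}{1+\ell(t)}=1$.

**(G2)** $\displaystyle\limsup_{t\to\infty}\ell(t)\ge1$.

THEOREM 4.1. *Assume (A3).*

*(a) Suppose (G1) and (G2) hold. For all $r$, $f$ and $\mathcal E$ satisfying (A1) and (A2), and every $c>c^*$, there is $\varepsilon_0>0$ such that $v_k\to v^*$ in probability for every fixed $\varepsilon<\varepsilon_0$ and every $v_0$.*

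*(b) Suppose (G1) or (G2) fails, and take $r=1$ and $f\equiv1$. There are an energy satisfying (A2), a constant $c>c^*$ and $\delta>0$ such that, for every $v_0$ and all sufficiently small $\varepsilon$,*
$$\limsup_{k\to\infty}P(|v_k-v^*|>\delta)\ge e^{-2}.$$

REMARK 4.2. Condition (G2) involves an upper limit. The function $\ell$ may repeatedly come close to zero, and there (G1) does not require a Gaussian shape. During the corresponding stretches of time the network is frozen, but it is frozen in the correct well.

Below, $\phi(x)=x-\varepsilon F(x)\nabla\mathcal E(x)$.

### 4.2. SUFFICIENCY

Let $z_0=v^*,z_1,\dots,z_m$ be the critical points, and write $e_i=\mathcal E(z_i)$ and $H_{ij}=H(z_i,z_j)$. In this subsection $C$ depends only on $f$ and $\mathcal E$, whereas $K$ and $\kappa$ may depend on all fixed parameters. Fix $c'\in(c^*,c)$. Take $\eta\in(0,1/4)$ so small that, for the finitely many constants $C$ that occur,
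$$c^*+C\eta<c',\qquad C\eta<\min_{i\ge1}e_i.$$

Choose open neighborhoods $O_i$ of the $z_i$ with disjoint closures, where $O_0$ is a sublevel set $\{\mathcal E<\eta'\}$. Take them so small that each $x\in O_i$ has $|x-z_i|\le\eta$, and $|\mathcal E-e_i|\le\eta$ on the segment from $x$ to $z_i$. Let $O=\bigcup_iO_i$.

Put $g_k=|\Phi(v_k)\nabla\mathcal E(v_k)|$. By (A2), $g_k\ge\kappa$ when $v_k\notin O$. For small $\varepsilon$, Taylor's formula gives
$$E_k\mathcal E(v_{k+1})\le\mathcal E(v_k)-\varepsilon g_k^2/2+K\varepsilon T_k.\tag{4.1}$$
Hence $\sup_kE\,\mathcal E(v_k)<\infty$. Moreover, at late times the mean time to reach $O$ from $x\notin O$ is at most $K\mathcal E(x)$.

By (G1), $1+\ell$ is slowly varying. Therefore $(1+\ell(xt))/(1+\ell(t))\to1$ locally uniformly in $x>0$, and $\ell(t)=o(t^p)$ for every $p>0$ (Bingham et al., 1987, Theorem 1.2.1 and Proposition 1.3.6). In particular, $W$ has all moments.

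We fix $\varepsilon$ and divide time into *epochs* $[n,2n]$, where $n$ is a power of two. For a small $a>0$, to be chosen, set
$$\beta=\beta_n=\frac1{T_n\max\{\ell(1/\sigma_n),a\}}.$$
For large $n$ we have $\beta\ge T_n^{-1/2}$, so $\ln n=O(\beta^2)$. Call the epoch *cold* if $\ell(1/\sigma_n)<a$.

Since $\sigma_{2n}/\sigma_n\to1$, condition (G1) gives, for each $x>0$ and uniformly in $k\in[n,2n]$,
$$P(\pm\sigma_kW\ge x)\le\exp\{-\beta(x^2/4\varepsilon+o(1))\},\tag{4.2}$$
with equality in epochs that are not cold. For small $\varepsilon$, $\phi(\overline{O_0})$ is a compact subset of $O_0$. Thus there is $\gamma_0>0$, independent of $a$, such that in every late epoch
$$P_k(v_{k+1}\notin O_0)\le e^{-\gamma_0\beta}\quad\text{on }\{v_k\in O_0\}.\tag{4.3}$$
Fix $a<\min\{c'/c,\ \gamma_0/(3c)\}$.

In the next two lemmas, the epoch is late and not cold, and $k\ge n$. We keep the temperature at $T_{2n}$ after time $2n$. This does not affect the epoch, and it makes (4.2) valid for all $k\ge n$.

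LEMMA 4.3. *For sufficiently small fixed $\varepsilon$, the following hold.*

*(a) If $v_k\in O_i$ and $j\ne i$, then the next visit to $O$ is in $O_j$ with conditional probability at most $\exp\{-\beta(H_{ij}-e_i-C\eta)\}$.*

*(b) For nonempty $A\subset\{1,\dots,m\}$, let $H_A=\min\{H_{ij}:i\in A,\ j\notin A\}$. There are $i=i(A)\in A$, $j\notin A$ and $N$, all independent of $n$, such that on $\{v_k\in O_i\}$*
$$P_k(v_{k+N}\in O_j)\ge\exp\{-\beta(H_A-e_i+C\eta)\}.$$

*Proof.* Write $v_{k+1}-v_k=\Delta_k=-\varepsilon F\nabla\mathcal E+\Phi\xi_k$. Then $\xi_k-\sigma_kW_k\to0$ uniformly.

(a) For $0\le s\le1$ and small $\varepsilon$,
$$\begin{aligned}\mathcal E(v_k+s\Delta_k)-\mathcal E(v_k)&\le s\big[-\varepsilon g_k^2+g_k|\xi_k|+C\varepsilon^2g_k^2+C|\xi_k|^2\big]\\&\le s\big[-\eta\varepsilon g_k^2+(1+8\eta)|\xi_k|^2/4\varepsilon\big].\end{aligned}\tag{4.4}$$
We claim that, for a large fixed $N$, the event in (a) implies
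$$(1+8\eta)\sum_{l=k}^{k+N-1}|\xi_l|^2/4\varepsilon\ge H_{ij}-e_i-3\eta.\tag{4.5}$$
If $O_j$ is reached within $N$ steps, extend the polygon through the iterates by segments to $z_i$ and $z_j$. The extended path reaches height $H_{ij}$, so the polygon reaches height $H_{ij}-2\eta$. Then (4.4) gives (4.5).

Otherwise, $N$ consecutive iterates lie outside $O$, where $g_l\ge\kappa$. Summing (4.4) and using $\mathcal E\ge0$ gives (4.5) for large $N$.

Finally, cover the set described by (4.5) by finitely many products of half-lines and lines. Independence and (4.2) give the asserted bound.

(b) Take a path in $\{\mathcal E<H_A+\eta\}$ joining a critical point indexed by $A$ to one not indexed by $A$. Under the flow $\dot x=-F\nabla\mathcal E$, each point of this path converges to a critical point. By connectedness, the path contains arbitrarily close points $x$ and $x'$ that converge to some $z_i$, $i\in A$, and some $z_j$, $j\notin A$, respectively.

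Consider the action
$$\frac14\int\big|\Phi^{-1}(\dot\varphi+F\nabla\mathcal E)\big|^2dt$$
of a path $\varphi$. It vanishes along the flow and equals the gain in energy along the reversed flow. Along a short segment traversed at unit speed, it is of the order of the length.

From any point of $O_i$, move to $z_i$ in unit time. Then follow the reversed flow up to $x$, cross to $x'$, and follow the flow down to $z_j$, replacing the infinite ends of both orbits by short segments. This gives a piecewise $C^1$ path $\varphi$ of action at most $H_A-e_i+C\eta$. Its duration does not depend on the starting point.

The points $x_l=\varphi(\varepsilon l)$ satisfy $x_{l+1}=\phi(x_l)+\Phi(x_l)u_l$ for suitable controls $u_l$. As $\varepsilon\to0$, the Riemann sum $\sum_l|u_l|^2/4\varepsilon$ converges to the action, uniformly in the starting point.

Now fix $\varepsilon$ small. By uniform continuity, there is $\delta>0$ such that the chain ends in $O_j$ if every component of $\sigma_{k+l}W_{k+l}-u_l$ is smaller than $\delta$ in absolute value. Taking differences in (4.2) at the points of a finite grid shows that
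$$P(|\sigma_kW-u|<\delta)\ge\exp\{-\beta(u^2/4\varepsilon+o(1))\},$$
uniformly for bounded $u$. Multiplying these bounds proves (b). □

LEMMA 4.4. *Let $\tau_0=\min\{l>k:v_l\in O_0\}$. There is $\gamma>0$ such that*
$$E_k(\tau_0-k-1)\le e^{-2\gamma\beta}\quad\text{if }v_k\in O_0,$$
$$E_k(\tau_0-k)\le K\mathcal E(v_k)+Ke^{\beta(c^*+C\eta)}\quad\text{if }v_k\notin O_0.$$

*Proof.* Let $\nu_i$ be the conditional mean number of times in $[k,\tau_0)$ spent in $O_i$, and put $w_i=\nu_ie^{\beta e_i}$. Let $\iota=1_{\{v_k\notin O_0\}}$, so that $w_0=1-\iota$.

Fix a nonempty $A\subset\{1,\dots,m\}$, and list the indices of the sets visited during $[k,\tau_0]$. The number of exits from $A$ in this list is at most the number of entrances plus $\iota$. By Lemma 4.3(a), the mean number of entrances is at most
$$m\sum_{j\notin A}w_je^{-\beta(H_A-C\eta)}.$$

Each visit to $O_{i(A)}$ before $\tau_0$ is followed by an exit within $N$ steps with at least the probability in Lemma 4.3(b). Such an exit occurs no later than $\tau_0$, since $0\notin A$. Each exit is counted at most $N$ times. So the mean number of exits is at least $N^{-1}w_{i(A)}e^{-\beta(H_A+C\eta)}$. Therefore
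$$w_{i(A)}\le e^{C\eta\beta}\Big(\max_{j\notin A}w_j+\iota e^{\beta H_A}\Big).$$

Begin with $A=\{1,\dots,m\}$, and remove $i(A)$ repeatedly. As long as $i\in A$, we have $H_A\le H_{i0}\le e_i+c^*$. Induction gives, for $i\ge1$,
$$\nu_i\le e^{-\beta(e_i-C\eta)}\ \text{ if }\iota=0,\qquad\nu_i\le e^{\beta(c^*+C\eta)}\ \text{ if }\iota=1.$$

By (4.1), each visit to $O$ is followed by a stay outside $O$ of mean length at most $K$. If $v_k\notin O$, the initial stay has mean length at most $K\mathcal E(v_k)$. This proves the second bound.

If $v_k\in O_0$, the initial stay outside $O$ has mean length at most $KE_k[\mathcal E(v_{k+1});\,v_{k+1}\notin O_0]$. By (4.3) and the Cauchy–Schwarz inequality, this is at most $Ke^{-\gamma_0\beta/2}$. The first bound follows. □

*Proof of Theorem 4.1(a).* Consider a late epoch that is not cold, and let $n\le k\le l\le2n$. Decompose according to the last visit to $O_0$ before $l$. Lemma 4.4 and Markov's inequality give, on $\{v_k\in O_0\}$,
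$$P_k(v_l\notin O_0)\le\sum_{j=k}^{l-1}\frac{e^{-2\gamma\beta}}{l-j}\le e^{-\gamma\beta}.\tag{4.6}$$
In a cold epoch, $\beta\sim(\ln n)/(ac)$. There (4.3) bounds the same probability by $ne^{-\gamma_0\beta}\le1/n$.

Call an epoch *hot* if $\beta\le(\ln n)/c'$. Late hot epochs are not cold. Consecutive values of $\sigma_n$ along the powers of two have ratio tending to one. So (G2) and locally uniform slow variation show that infinitely many epochs are hot. In a hot epoch, Lemma 4.4 and (4.6) give
$$P(v_{2n}\notin O_0)\le K\big(1+e^{\beta(c^*+C\eta)}\big)/n+e^{-\gamma\beta}\to0.$$

In an epoch that is not hot, the probability of starting in $O_0$ and ending outside it is at most $\max(n^{-1},n^{-\gamma/c'})$. These bounds are summable over powers of two. Given a time $k$, add the errors from the last completed hot epoch, the later completed epochs, and the current epoch. This shows that $P(v_k\in O_0)\to1$.

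Finally, $\mathcal E\circ\phi^N$ decreases to zero on $\overline{O_0}$, and the convergence is uniform by Dini's theorem. For fixed $N$, $v_{k+N}-\phi^N(v_k)\to0$ in probability. Hence $v_k\to v^*$ in probability. □

### 4.3. NECESSITY

Now $r=1$ and $f\equiv1$, so $v_{k+1}=\phi(v_k)+\sigma_kW_k$. Replacing $(W,\mathcal E(x))$ by $(-W,\mathcal E(-x))$ allows us to interchange the two tails.

Take positive $s_1,s_2,d_1,d_2$ and a small $\delta$ with
$$s_1(d_1-2\delta)>s_2d_2.\tag{4.7}$$
Choose a $C^2$ energy, normalized to have minimum zero, such that:

- $\mathcal E'(x)=x+d_1$ for $x\le-d_1$, and $\mathcal E'(x)=x-d_2$ for $x\ge d_2$;
- $0<\mathcal E'\le s_1$ on $(-d_1,0)$, and $\mathcal E'=s_1$ on $[-d_1+\delta,-\delta]$;
- $-s_2\le\mathcal E'<0$ on $(0,d_2)$, and $\mathcal E'=-s_2$ on $[\delta,d_2-\delta]$.

Then (A2) holds, $v^*=-d_1$ and $c^*\le s_2d_2$. For small $\varepsilon$, $\phi$ is nondecreasing.

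Let $G_k=\{v_k\ge-d_1-\delta\}$. The moments $x_k=E[((-d_1-v_k)^+)^2]$ satisfy $x_{k+1}\le(1-\varepsilon)x_k+2\varepsilon T_k$. Hence
$$P(G_k^c)\to0\quad\text{as }\varepsilon k\to\infty,\text{ uniformly in small }\varepsilon.\tag{4.8}$$

LEMMA 4.5. *(a) Let $I$ be a block of $N$ indices, and let $\lambda,\eta>0$ satisfy*
$$E\exp\{\lambda(\min(\sigma_kW,\delta)-\varepsilon s_1)\}\ge1+\eta\qquad(k\in I).$$
*Then $v_k\ge2\delta$ for some $k\in I$, except on an event of probability at most $e^{\lambda(d_1+4\delta)}/(\eta N)+\max_IP(G_k^c)$.*

*(b) Let $I$ be a finite or infinite block and $V\subset\mathbb R$ a Borel set. Let $\lambda_j>0$ satisfy*
$$E[\exp\{\lambda_j(-\sigma_kW-\varepsilon s_2)\};\,W\in V]\le1\qquad(j,k\in I,\ j\le k).$$
*Suppose $v_l\ge2\delta$ with $l\in I$. The conditional probability of then reaching $(-\infty,\delta]$ by steps with $k\in I$ and $W_k\in V$ is at most*
$$e^{-\lambda_l\delta}+\sum_{j\in I}e^{-\lambda_j(d_2-2\delta)}.$$

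*Proof.* For (a), apply Lemma 2.1 with $Z_k=\exp\{\lambda(\min(v_k,3\delta)+d_1+\delta)^+\}$. Note that $\mathcal E'\le s_1$ on $(-\infty,2\delta)$.

For (b), consider the increments $-\sigma_kW_k-\varepsilon s_2$. If the chain stays below $d_2-\delta$ until it reaches $(-\infty,\delta]$, a partial sum of these increments starting at $l$ reaches $\delta$. Otherwise, let $j$ be the last earlier time with $v_j\ge d_2-\delta$. Then $\phi(v_j)\ge d_2-\delta+\varepsilon s_2$, so a partial sum starting at $j$ reaches $d_2-2\delta$.

For each fixed starting index $j$, the products of the factors $\exp\{\lambda_j(-\sigma_kW_k-\varepsilon s_2)\}1_{\{W_k\in V\}}$ form a supermartingale. The maximal inequality and a union bound finish the proof. □

*Proof of Theorem 4.1(b).*

**Case 1: (G2) fails.** Choose $\bar\ell$ with $\limsup\ell<\bar\ell<1$. Then $\Lambda(p)=\ln Ee^{pW}$ is finite, and there is $h>0$ with $\Lambda(p)\le\bar\ell p^2/2$ for $|p|\ge h$. Also $\Lambda(p)\sim p^2/2$ as $p\to0$.

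Fix $c\in(1,1/\bar\ell)$ and $\varrho\in(1,\sqrt c)$, and let $s_2=d_2=1$. Take $s_1$ so small that $p=\varrho s_1h$ satisfies $\Lambda(p)>p^2/(2\varrho)$, and put $d_1=\varrho/s_1$. Choose $\delta$ so that (4.7) holds and
$$\varrho s_1(d_1+4\delta)<c,\qquad1-2\delta>\bar\ell c.$$

Let $\theta=2\varepsilon/h^2$, and let $k_0$ be the first index with $h_k\ge h$. Then $k_0\ge e^{c/\theta}$ for small $\varepsilon$. Take $I=[k_0,2k_0]$ and $\lambda=\varrho s_1/\theta$. As $\varepsilon\to0$, we have $\lambda\sigma_k\to p$ uniformly on $I$, while $\lambda\delta\to\infty$ and $\lambda\varepsilon s_1=p^2/(2\varrho)$. So Lemma 4.5(a) applies with a fixed $\eta$. By (4.8), the chain visits $[2\delta,\infty)$ during $I$ with probability tending to one.

Next use Lemma 4.5(b) on $[k_0,\infty)$, with $V=\mathbb R$ and $\lambda_j=1/(\bar\ell T_j)$. Its hypothesis holds because $\lambda_j\sigma_j\ge h$, and therefore
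$$\Lambda(-\lambda_j\sigma_k)\le\Lambda(-\lambda_j\sigma_j)\le\lambda_j\varepsilon\qquad(k\ge j).$$
The resulting bound is
$$o(1)+\sum_{j\ge k_0}(\varepsilon j+A_0)^{-(1-2\delta)/(\bar\ell c)}\to0.$$
Thus $P(v_k>\delta\text{ for all large }k)\to1$ as $\varepsilon\to0$.

**Case 2: (G1) fails.** There are $a>0$ and $t_n\to\infty$ with $\ell(t_n)\ge a$ such that, for some $x$ and some sign, $\ell_\pm(xt_n)/\ell(t_n)$ stays away from $1$. Indeed, take a sequence violating (G1). If $\ell$ does not tend to zero along it, pass to a subsequence. Otherwise replace $t_n$ by $xt_n$ and $x$ by $1/x$.

Put $q_n=Q(t_n)$, so that $q_n\to\infty$ and $q_n\le t_n^2/(2a)$. By Helly's selection theorem, along a subsequence
$$Q_\pm(xt_n)/q_n\to J_\pm(x)\in[0,\infty]\qquad(x>0).$$
The functions $J_\pm$ are nondecreasing, $\min(J_+(1),J_-(1))=1$, and they are not both equal to $x^2$. Define
$$R_\pm(s)=\inf_{x>s}\frac{J_\pm(x)}{x-s}\qquad(s>0).$$

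Suppose that $R_\pm(s)=\varrho s$ for all $s$ and both signs, with $0<\varrho<\infty$. Taking $s=x/2$ gives $J_\pm(x)\ge\varrho x^2/4$. So any minimizing sequence in the definition of $R_\pm(s)$ converges to $2s$, and along it $J_\pm\to\varrho s^2$. Monotonicity then forces $J_\pm(x)=\varrho x^2/4$, with $\varrho=4$ by the normalization. This is excluded.

Also, $\min(R_+(1/2),R_-(1/2))\le2$. Up to interchanging the tails, two possibilities remain.

**Case 2a: $R_+(s_1)/s_1<R_-(s')/s'$ for some $s_1,s'>0$.** Choose finite $\mu_1>R_+(s_1)$, $\mu_2<R_-(s')$ and $s_2>s'$ with $\mu_1/s_1<\mu_2/s_2$. Then choose $d_1,d_2,\delta,\gamma$ satisfying (4.7) and
$$\mu_1(d_1+4\delta)<\gamma<\mu_2(d_2-2\delta).$$
Let $c>\max\{c^*,\gamma/(4a)\}$. Pick $x>s_1$ with $J_+(x)<\mu_1(x-s_1)$, and fix a small $\varepsilon\le\delta/x$.

Let $k_n$ be the first index with $\sigma_k\le\varepsilon/t_n$. Then
$$\ln k_n\sim2ct_n^2/\varepsilon\ge4acq_n/\varepsilon.$$
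So the block $I$ of $N=\lceil e^{\gamma q_n/\varepsilon}\rceil$ indices starting at $k_n$ lies in $[k_n,2k_n]$. On it, $\sigma_kt_n/\varepsilon\to1$ uniformly.

Take $\lambda=\mu_1q_n/\varepsilon$ in Lemma 4.5(a). The event $\{W\ge xt_n\}$ alone contributes
$$\exp\{q_n[\mu_1(x-s_1)-J_+(x)-o(1)]\}\to\infty$$
to the expectation. Hence the chain visits $[2\delta,\infty)$ during $I$ with probability tending to one as $n\to\infty$.

In Lemma 4.5(b), take $\lambda_j=\mu_2q_n/\varepsilon$ and $V=(-Xt_n,\infty)$, where $X=s'+d_2/\varepsilon$. We have $J_-(u)\ge\mu_2(u-s')$ for all $u>0$. Divide $[0,X]$ into finitely many intervals $[u,u+\iota)$ with $\iota<s_2-s'$. The event that $-W/t_n$ lies in one of them contributes at most
$$\exp\{q_n[\mu_2(\iota+s'-s_2)+o(1)]\}\to0$$
to the expectation. The contribution of $\{W>0\}$ also tends to zero. So the lemma applies, and its bound tends to zero by the choice of $\gamma$.

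The probability that some $W_k$, $k\in I$, lies outside $V$ is at most $N\exp\{-q_n(\mu_2d_2/\varepsilon-o(1))\}\to0$. Therefore $P(v_{k_n+N}>\delta)\to1$.

**Case 2b: $R_+\equiv R_-\equiv0$.** Here single jumps dominate. Since $R_+(1)=0$, the ratio $J_+(x)/x$ takes arbitrarily small values on $x>1$. Along a subsequence there are therefore $L_n>1$ and $\eta_n\to0$ with
$$\frac{Q(L_nt_n)}{L_nt_n}\le\eta_n\frac{q_n}{t_n}.$$
Choose $u_n\in[t_n,L_nt_n]$ at which $Q(u)/u$ is at most twice its infimum over that interval. Put $p_n=Q(u_n)$. From $q_n\le p_n\le2\eta_nq_nu_n/t_n$ we get $u_n/t_n\to\infty$ and $p_n=o(u_n^2)$. Moreover, for each $x\in(0,1]$ and all large $n$,
$$Q(xu_n)\ge xp_n/2.\tag{4.9}$$
Passing to a subsequence and interchanging the tails if necessary, assume $Q_+(u_n)=p_n$.

Take $s_1=20$, $d_1=1/2$, $s_2=1$, $d_2=5$, $\delta=1/10$ and $c>5$, and fix a small $\varepsilon$. Let $k_n$ be the first index with $\sigma_k\le1/u_n$. Since $\ln k_n\sim2c\varepsilon u_n^2$, the block $I$ of $N=\lceil e^{p_n}\rceil$ indices starting at $k_n$ lies in $[k_n,2k_n]$. On it, $\sigma_ku_n\to1$ uniformly.

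Take $V=(-u_n,u_n)$ and $\lambda_j=p_n/2$ in Lemma 4.5(b). Its hypothesis follows from (4.9), on dividing $[0,1]$ into intervals shorter than $\varepsilon$ as in Case 2a. Its bound is $e^{-p_n/20}+Ne^{-12p_n/5}\to0$.

For $j\in I$, let $A_j$ be the event that $G_j$ occurs, $W_j\ge u_n$, and $W_k\in V$ for all later $k\in I$. These events are disjoint, and by (4.8)
$$\sum_{j\in I}P(A_j)\ge(1-o(1))\,Ne^{-p_n}(1-2e^{-p_n})^N\to e^{-2}.$$
On $A_j$ we have $v_{j+1}\ge-0.6+\sigma_ju_n\ge2\delta$. Lemma 4.5(b) gives $P(A_j,\ v_{k_n+N}\le\delta)\le e^{-p_n}o(1)$, uniformly in $j$. Hence
$$P(v_{k_n+N}>\delta)\ge e^{-2}-o(1).$$

In every case $v^*<0$, which completes the proof. □

## 5. Examples

### 5.1. A NODE THAT FAILS UNDER SLOWER COOLING

Let $\mathcal E(v)=-\Pi(\cos\pi v)$, where $\Pi(u)=u^2/2-u^3/6+u^5/5$. Then $z=1/2$, $d_0=8/15$ and $d_1=7/15$. With $u=\cos\pi v$,
$$b=\sqrt\pi\,(1-u^2)\big(u+u^2(u^2-\tfrac12)\big).$$

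For $0\le u\le2^{-1/2}$, we have $b/\sqrt\pi\le2/(3\sqrt3)$. For $2^{-1/2}\le u\le1$, we have $b/\sqrt\pi\le2^{-3/2}+1/16<0.417$. At $u=-3^{-1/2}$, we have $|b|/\sqrt\pi>0.421$. Thus $s_0<s_1$.

With probability tending to one, the node finds the correct label for $7/15<c\le8/15$, and the wrong label for all large $c$. Replacing $(\mathcal E,c)$ by $(\mathcal E/c,1)$ multiplies both $\hat h_i$ by $c$. So the failure also occurs under the schedule $T=1/\ln(t+A_0)$ of Yin and Kelly (2002).

### 5.2. NOISE LAWS

The standard normal law satisfies (G1) and (G2). So does a fair coin that is replaced by a standard normal variable with any fixed positive probability.

Every bounded law violates (G2), however many normal moments it matches. So does the normalized sum of a normal variable and an independent, nondegenerate bounded variable. The normalized Laplace and Student laws violate (G1).

## 6. Conclusion

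At a fixed step size, the tails of the injected noise determine whether annealing is reliable. With coin tosses, slower cooling postpones the choice between wells to a regime in which steepness replaces depth. This is consistent with the weak convergence theorems of Yin et al. (2000) and Yin and Kelly (2002), which let the step size vanish first.

Our results are asymptotic, and the failures in Section 3 develop over $e^{\Theta(1/\varepsilon)}$ iterations. We make no claim about particular experiments. We note only that the first experiment of Yin and Kelly (2002) ends with $h_k\approx0.48$. At that value, a coin cannot move a node at $v=1/2$ against a partial derivative larger than about $7.4$, and their smoothing term alone can contribute $4.8$.

The exact selection rule is proved here for one node. A corresponding rule for general coupled networks remains open.
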